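# How far can GMM be improved in the heteroskedastic functional varying-coefficient model? A fourth-moment threshold and sharp rates beyond root-n

Claude

*Autonomous unpublished manuscript*

*Abstract:* Guha Niyogi, Zhong and Zhou proposed a root-$n$ GMM estimator for the functional varying-coefficient model with proportional conditional covariances. We determine how far pointwise inference can be improved when validity is required over all error laws whose supremum obeys a given conditional moment bound of order $a$. Performance is assessed at laws with bounded covariates, bounded errors and variance bounded away from zero. If $2<a<4$, no estimator that is regular along all root-$n$ Hellinger sequences improves on the variance given by their optimal instrument. If $a>4$, the rate itself can change. For errors $\sigma(X)Z(s)$, with $Z$ independent of $X$ and $\sigma$ not linear, we find the shortest length of an honest confidence interval, up to constants, on every grid. When $Z$ is a sum of two or more independent uniform shifts of the periodic Bernoulli spline of degree $b$, observed at $r$ equispaced points, this length has order $(nr)^{-1/2}+n^{-1/2-(1-4/a)/(8b-2)}$. A procedure that does not know the law of $Z$ attains this order if $\sigma$ is Lipschitz and there are at most $8b-4$ covariates.

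## 1. Introduction

Imaging studies often record one curve per subject on a fine grid, together with a few clinical covariates. The usual model for such data is
$$Y(s)=X^T\beta(s)+U(s),\qquad s\in[0,1],\tag{1.1}$$
where $X\in\mathbb R^p$ and $E\{U(s)\mid X\}=0$. With $n$ densely observed curves, local-linear estimators converge at rate $n^{-1/2}$ (Zhu, Li and Kong, 2012). In the worst case, further grid points cannot improve this rate (Cai and Yuan, 2011).

Motivated by diffusion tensor imaging, Guha Niyogi, Zhong and Zhou (2022), henceforth GZZ, allow heteroskedasticity of unknown form. They assume fixed eigenfunctions and eigenvalues $\theta_k\sigma^2(X)$, that is,
$$\operatorname{cov}\{U(s),U(s')\mid X\}=\sigma^2(X)\Sigma(s,s').\tag{1.2}$$
They single out the instrument $X/\sigma^2(X)$ as optimal among local-linear generalized method of moments (GMM) estimators. For this instrument and the target $\vartheta=c^T\beta(s_0)$, the variance in their Theorem 2 reduces to
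$$V=\Sigma(s_0,s_0)\,c^T\Omega^{-1}c,\qquad \Omega=E\{XX^T/\sigma^2(X)\}.\tag{1.3}$$

For a scalar response, (1.2) is no restriction at all. For a curve it supplies a continuum of quadratic moment conditions, which the GZZ estimator uses only to choose weights. We ask how much information about $\beta$ these conditions carry.

It has long been known that second-moment restrictions help under skewness. Anderson (1962) showed that linear-plus-quadratic estimators can beat least squares; Lei and Wooldridge (2022) review and extend that line of work. Arellano (1989) and Im and Schmidt (2008) exploit covariance and higher-moment restrictions. Closest to our procedure is second-order least squares (Wang and Leblanc, 2008; Kim and Ma, 2012; Kil, Martsynyuk and Wang, 2026). Chamberlain (1992) gives efficiency bounds for finitely many conditional moment restrictions with unknown functions. These works concern responses of fixed dimension and gains by a constant factor. Growing families of control variates yield faster rates in Monte Carlo integration (Oates, Girolami and Chopin, 2017; Portier and Segers, 2019), where the sampling law is known at least up to normalization.

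We keep the distribution-free model (1.1)–(1.2), with bounded covariates and a bound on the $a$-th moment of $\sup_s|U(s)|$, and assess procedures at laws with bounded errors. There are three findings.

1. For $2<a<4$, the variance (1.3) is optimal among all Hellinger-regular estimators, however skewed the errors are (Theorem 1).
2. For $a\ge4$ and location-scale errors with nonlinear $\sigma$, the shortest honest interval has length of order $\Delta/\sqrt n$. Here $\Delta$ is a penalized distance from the error at $s_0$ to the quadratic forms in the error curve (Theorem 2).
3. For splines with random knots, $\Delta^2$ has order $1/r$ up to an explicit saturation point (Theorem 4). In that range, $nr$ dependent measurements give the accuracy of $nr$ independent ones.

The lower bounds combine two existing ideas. One is the duality between two-point bounds and optimal procedures (Donoho and Liu, 1991; Low, 1997; Armstrong and Kolesár, 2018; Polyanskiy and Wu, 2019). Our model is not convex, and the perturbation suggested by duality violates (1.2). We restore (1.2) exactly by the second idea, contamination with rare outliers (Bahadur and Savage, 1956).

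Section 2 sets up the model and the quadratic moment conditions, and Section 3 describes the procedure. Section 4 states the general results, which Section 5 evaluates in examples. Section 6 discusses their limits. The remaining proofs are in the supplementary material that follows.

## 2. Varying-coefficient model and moment conditions

### 2.1 Model

We observe $n$ independent copies of $X$ and of $Y(\cdot)$ on a deterministic grid $s_1,\dots,s_r$, which may depend on $n$. The point $s_0$ is one of the grid points, and $\|c\|=1$. A curve $u$ is identified with its vector of grid values. We write $u_0=u(s_0)$ and $|u|_\infty=\max_j|u(s_j)|$. The Euclidean norm is $\|\cdot\|$ and the $L^2$ norm is $\|\cdot\|_2$.

Fix $K\ge2$ and $2<a\le\infty$. Let $\mathcal P_a$ be the set of laws satisfying (1.1)–(1.2) on the grid, for some $\beta$, $\sigma$ and $\Sigma$, together with
$$\|X\|\le K,\qquad E(XX^T)\succeq K^{-1}I,\qquad E(|U|_\infty^a\mid X)\le K^a.$$
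For $a=\infty$ the last condition means $|U|_\infty\le K$. The conditional law of $U$ may otherwise depend on $X$ arbitrarily.

Fix $0<\alpha\le1/4$. An interval is *honest* if it covers $\vartheta(P)$ with probability at least $1-\alpha$ under every $P\in\mathcal P_a$. The best length at a given law $P_0$ is
$$\ell_n(P_0)=\inf\{\ell:\ \text{some honest interval has length at most }\ell\text{ with }P_0\text{-probability at least }1-\alpha\}.$$
The interval may be tailored to $P_0$, so a lower bound on $\ell_n(P_0)$ applies to every honest procedure.

### 2.2 Quadratic mean-zero function

For a symmetric $r\times r$ matrix $Q$, write $Q(u)=u^TQu$ and define the norm
$$\|Q\|_\diamond=\min\{\operatorname{tr}D:\ D\text{ diagonal},\ -D\preceq Q\preceq D\}.$$
It can be computed by semidefinite programming. With $D$ attaining the minimum, put
$$R(u)=u_0^2+u^TDu/\|Q\|_\diamond,\qquad \kappa=EQ(U)/ER(U),$$
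where $0/0=0$. Thus $R$ is a weighted version of the integrated squared residual used by GZZ. We have $R(u)\le2|u|_\infty^2$ and $|\kappa|\le\|Q\|_\diamond$. By (1.2), every law in $\mathcal P_a$ satisfies
$$E\{Q(U)-\kappa R(U)\mid X\}=0.\tag{2.1}$$
A quadratic form can therefore serve as a control variate for $U_0$, at the cost of one nuisance parameter $\kappa$.

## 3. Multi-step estimation procedure

Let $4\le a\le\infty$ and set
$$\lambda=n^{-1+4/a}\in[n^{-1},1].$$
Take four disjoint blocks of subjects $I_1,\dots,I_4$, each of size $N=\lfloor n/4\rfloor$. Step-I computes residuals, Step-II learns the instrument and the quadratic form, and Step-III solves the moment equations. Ties in any minimization are broken by the smallest Euclidean norm.

### 3.1 Step-I: Initial least squares estimates

Compute ordinary least squares at each grid point, obtaining $\breve\beta$ from $I_1$ and $\tilde\beta$ from $I_3$. Put $\breve U_i=Y_i-X_i^T\breve\beta$ for $i\in I_1\cup I_2$, and $\tilde U_i=Y_i-X_i^T\tilde\beta$ for $i\in I_4$.

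### 3.2 Step-II: Intermediate steps

**Step-II.A: Choice of instruments.** On $I_1$, regress $\breve U_{i0}^2$ on $X_i$ nonparametrically. Our default is the partitioning estimate with cubes of side $n^{-1/(p+2)}$. Clip the result to $[K^{-2},K^2]$ and call it $\hat\sigma^2$. With $\hat\sigma_i=\hat\sigma(X_i)$, the instruments are
$$\mathfrak M_i=(X_i^T,\hat\sigma_i)^T/\hat\sigma_i^2.$$

**Step-II.B: Choice of the quadratic form.** Fix a subset $G$ of the grid that contains $s_0$. Among symmetric $Q$ supported on $G\times G$, let $\hat Q$ minimize the convex criterion
$$\hat F(Q)^2=N^{-1}\sum_{i\in I_2}\{\breve U_{i0}-Q(\breve U_i)/\hat\sigma_i\}^2+\lambda\|Q\|_\diamond^2.$$

### 3.3 Step-III: Final estimates

Let $R$ correspond to $\hat Q$. For $\gamma=(\gamma_1^T,\gamma_2)^T\in\mathbb R^{p+1}$ and $i\in I_4$, define
$$e_i(\gamma)=Y_{i0}-X_i^T\gamma_1-\{\hat Q(\tilde U_i)-\gamma_2R(\tilde U_i)\}/\hat\sigma_i,$$
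$$\bar g(\gamma)=N^{-1}\sum_{i\in I_4}\mathfrak M_ie_i(\gamma),\qquad \hat s(\gamma)^2=N^{-1}\sum_{i\in I_4}e_i(\gamma)^2.$$
The estimate is $\hat\vartheta=c^T\hat\gamma_1$, where $\hat\gamma$ minimizes $\|\bar g(\gamma)\|$. The confidence interval $\mathcal C_n$ is the smallest closed interval containing $c^T\gamma_1$ for all $\gamma$ such that
$$\|\bar g(\gamma)\|\le C_0n^{-1/2}\{\hat s(\gamma)+\sqrt\lambda\,(1+\|\hat Q\|_\diamond)\}.\tag{3.1}$$
This inverts a moment test, as in Anderson and Rubin (1949). The second term in braces allows for outliers too rare to appear in the sample. The constant $C_0$ is supplied by Lemma 1.

## 4. Asymptotic results

Honesty always refers to the whole of $\mathcal P_a$. The following conditions concern only the law $P_0\in\mathcal P_a$ at which performance is assessed. We normalize $\Sigma(s_0,s_0)=1$.

- **(C1)** $|U|_\infty\le K/2$ and $K^{-1}\le\sigma\le K$.
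- **(C2)** $Z=U/\sigma(X)$ is independent of $X$.
- **(C3)** The second-moment matrix of $(X^T,\sigma(X))^T$ is at least $K^{-1}I$.
- **(C4)** $\max_j\|\breve\beta(s_j)-\beta(s_j)\|=O_P(n^{-1/2})$, and $\|\hat\sigma-\sigma\|_2=O_P(\rho_n)$ for some $\rho_n\to0$. The latter norm is taken under the law of $X$.
- **(C5)** Let $\varphi$ be the vector with entries $Z_0$ and $Z(s)Z(s')$, $(s,s')\in G^2$. Then $\varphi^T(E\varphi\varphi^T+\lambda I)^{-1}\varphi\le L_n$ almost surely, where $(L_n+1)\log(2|G|)=o(n)$.

**Remark 1.** Condition (C3) says that $\sigma(X)$ is not linear in $X$. In a model with an intercept it requires heteroskedasticity. Conditions (C4) and (C5) are needed only for learning $\sigma$ and $Q$.

The first part of (C4) follows from the Donsker condition on $XU(\cdot)$ assumed by GZZ. Given that part, using residuals in Step-II.A changes each cell average by $O_P(n^{-1/2})$, uniformly. The second part then holds for any fixed measurable $\sigma$, and with $\rho_n=n^{-1/(p+2)}$ for Lipschitz $\sigma$ (Györfi et al., 2002, Theorems 4.2 and 4.3).

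One may always take $L_n=C|G|^2/\lambda$. So (C5) holds for every bounded $Z$ if $a<\infty$ and $|G|\le n^{1/a}$.

Call an estimator $\hat\vartheta_n$ *Hellinger-regular* at $P_0$ if $\sqrt n\{\hat\vartheta_n-\vartheta(P_n)\}$ has the same limit law along all sequences $P_n\in\mathcal P_a$ within Hellinger distance $O(n^{-1/2})$ of $P_0$.

**Theorem 1.** *Let $2<a<4$ and fix $s_0$. Let $P_0$ be the restriction to the grid of a fixed law satisfying (C1). The limit law of every Hellinger-regular estimator is the convolution of $N(0,V)$ with a probability measure. Weighted least squares with weights $1/\sigma^2(X)$ is Hellinger-regular with limit $N(0,V)$.*

The range $2<a<4$ is the one that appears in the bandwidth condition of GZZ. Hellinger regularity is stronger than regularity along smooth parametric submodels, and this is what excludes the classical gains from skewness.

For $a\ge4$, define
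$$F(Q)^2=E\{Z_0-Q(Z)\}^2+\lambda\|Q\|_\diamond^2,\qquad \Delta=\min_QF(Q).$$
Let $\Delta_G$ be the minimum over $Q$ supported on $G\times G$. Under (C1), $|Z|_\infty\le K^2$, so $1=\|Z_0\|_2\le\|Z_0-Q(Z)\|_2+K^4\|Q\|_\diamond$. Hence
$$\sqrt\lambda/(1+K^4)\le\Delta\le1.\tag{4.1}$$

**Lemma 1.** *Let $4\le a\le\infty$. There are $C_0$ and $n_0$, depending only on $(K,p,\alpha)$, such that the following hold for any rule that produces $\hat Q$ and $\hat\sigma\in[K^{-1},K]$ from $I_1\cup I_2$.*

1. *The interval $\mathcal C_n$ is honest for all $n\ge n_0$ and all grids.*
2. *Under (C1)–(C3), if $\|\hat\sigma-\sigma\|_2=o_P(1)$, then the length of $\mathcal C_n$ and $|\hat\vartheta-\vartheta|$ are $O_P[n^{-1/2}\{F(\hat Q)+\|\hat\sigma-\sigma\|_2\}]$. When $\hat\sigma=\sigma$, this is uniform over $a$, grids and laws satisfying (C1)–(C3).*

The main result is that no honest procedure can do better.

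**Theorem 2.** *Let $4\le a\le\infty$. There are positive $c_1,c_2,n_1$, depending only on $(K,p,\alpha)$, such that for all $n\ge n_1$, all grids and all $P_0$ satisfying (C1)–(C3),*
$$c_1\frac{\Delta}{\sqrt n}\le\ell_n(P_0)\le c_2\frac{\Delta}{\sqrt n}.$$
*The lower bound does not need (C3).*

The upper bound uses the $\sigma$ and the optimal $Q$ of $P_0$. The next theorem covers the data-driven choice.

**Theorem 3.** *Let $4\le a\le\infty$. Under (C1)–(C5), the procedure of Section 3 has interval length and estimation error $O_P\{n^{-1/2}(\Delta_G+\rho_n)\}$.*

**Remark 2.** Suppose that $a>4$, that $Z$ is a fixed mean-square continuous process, and that the mesh of the grid tends to zero with $s_0$ fixed. Let $\Delta_\infty$ be the $L^2$ distance from $Z(s_0)$ to the span of the products $Z(s)Z(s')$. Clearly $\Delta\ge\Delta_\infty$. Any finite quadratic form can be moved to nearby grid points with vanishing error and bounded norm. Since $\lambda\to0$, it follows that $\Delta\to\Delta_\infty$. Thus, under (C1)–(C3),
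$$\ell_n(P_0)=o(n^{-1/2})\quad\text{if and only if}\quad\Delta_\infty=0.$$
If also $a<\infty$ and $XU(\cdot)$ is Donsker, Theorem 3 and Remark 1 give this improvement with a slowly refined $G$ and no smoothness of $\sigma$.

**Remark 3.** The lower bounds do not rely on rough coefficient functions. If $Z$ has $k$ continuous mean-square derivatives, the alternatives in both proofs change $\beta$ by $O(n^{-1/2})$ in $C^k[0,1]$. Their errors extend from the grid to smooth curves through a fixed smooth partition of unity, which preserves (1.2) and the moment bound.

## 5. Examples

Throughout this section $U=\sigma(X)Z$, where the law of $X$ and the function $\sigma$ are fixed and (C1)–(C3) hold.

**Symmetric components.** Suppose $Z=Z'+Z''$, with independent centered summands and $Z''$ symmetric. Then $E[\{Z_0-Q(Z)\}Z_0'']=E(Z_0'')^2$ for every $Q$, so $\Delta\ge\|Z_0''\|_2$. In particular $\Delta=1$ for symmetric $Z$, and the rate cannot be improved.

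**Peaks at random locations.** Let
$$Z(s)=\sum_{l=1}^Mf(s-T_l),\tag{5.1}$$
where the $T_l$ are independent and uniform on $[0,1]$. The shape $f$ is bounded and 1-periodic, with $\int f=0$ and $M\int f^2=1$. The $k$-th Fourier coefficient of $Z$ is $\hat f(k)\xi_k$, where $\xi_k=\sum_le^{-2\pi ikT_l}$. Separating the terms with $l=l'$ gives
$$\Big\|m^{-1}\sum_{j=|k|+1}^{|k|+m}\xi_j\xi_{k-j}-\xi_k\Big\|_2\le M(M-1)m^{-1/2}.$$
Suppose $\hat f(k)\ne0$ for all $k\ne0$. Then each $\xi_k$ with $k\neq0$, and hence $Z(s_0)$, is an $L^2$ limit of quadratic forms in $Z$. So $\Delta_\infty=0$ for every such peak shape, and Remark 2 applies.

**The fastest rate.** By (4.1), $\ell_n$ is never of smaller order than $n^{-1+2/a}$. Take $M=1$ and $f(s)=\cos2\pi s+\cos4\pi s$, on the grid $s_j=j/r$ with $r\ge5$. The discrete Fourier transform recovers $\xi_1$ and $\xi_2$, and we have $\xi_1=\xi_2\bar\xi_1$ and $\xi_2=\xi_1^2$. So $Z_0$ is exactly a quadratic form of bounded norm, and $\ell_n\asymp n^{-1+2/a}$ for $a\ge4$.

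**Splines with random knots.** Let $f$ be a multiple of the periodic extension of the Bernoulli polynomial of degree $b\ge1$. Then $Z$ is a spline with knots $T_1,\dots,T_M$, and the $k$-th eigenvalue of $\Sigma$ has order $k^{-2b}$. For $b\ge2$, $\Sigma$ is twice continuously differentiable, as GZZ assume.

**Theorem 4.** *For this process, let $M\ge2$, $s_j=j/r$ and $4\le a\le\infty$, and assume (C1)–(C3). Then, uniformly in $r$,*
$$\ell_n(P_0)\asymp\frac1{\sqrt{nr}}+n^{-\frac12-\frac{1-4/a}{8b-2}}.\tag{5.2}$$
*Suppose also that $\sigma$ is Lipschitz and $p\le8b-4$. Put $\delta_0=\lceil rn^{-1/3}\rceil/r$ and*
$$G=\{s_0+j\delta_0\ (\mathrm{mod}\ 1):0\le j<\lfloor1/\delta_0\rfloor\}.$$
*Then the procedure of Section 3, which uses none of $b$, $M$ and $\sigma$, attains (5.2) in probability.*

For $a=\infty$, refining the grid helps until $r\asymp n^{1/(4b-1)}$. The final rate is $n^{-2b/(4b-1)}$, which is $n^{-2/3}$ for $b=1$ and $n^{-4/7}$ for $b=2$. The variance (1.3) is the same positive number for every $r$.

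## 6. Discussion

The proportionality assumption (1.2) carries information about the mean, and the fourth moment decides whether it can be used. A root-$n$ perturbation changes the conditional covariances by order $n^{-1/2}$. Outliers of probability $1/n$ can change them by order $n^{-1+2/a}$ without being seen. For $a<4$ the outliers hide the information completely. For $a>4$ they need not, and $\Delta$ measures what remains.

The faster rates hold at particular laws, and the worst-case rate over $\mathcal P_a$ remains $n^{-1/2}$. They require (1.2) to hold exactly, with $a$ and $K$ known. The constants in Theorem 2 and in (3.1) are not optimized. We have not shown that one procedure attains $\Delta/\sqrt n$ at all laws simultaneously: Theorem 3 has $\Delta_G+\rho_n$ in place of $\Delta$, and Theorem 4 gives a family for which the two agree in order.

# Supplementary material

## S. Technical details

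Outside Section S.6, $C$ denotes a constant depending only on $K$ and $p$.

### S.1 Some useful lemmas

**Lemma 2.** *(i) If $-A\preceq Q\preceq A$, then $|u^TQv|\le(u^TAu)^{1/2}(v^TAv)^{1/2}$. Moreover, with $\|\cdot\|_F$ the Frobenius norm,*
$$|u^TQv|\le\|Q\|_\diamond|u|_\infty|v|_\infty,\qquad \|Q\|_F\le\|Q\|_\diamond\le\sum_{j,k}|Q_{jk}|.$$
*(ii) Let $S$ be symmetric, with $|\operatorname{tr}(QS)|\le\eta\|Q\|_\diamond$ for all $Q$. Then $S$ is a finite sum $\sum_ka_kv_kv_k^T$ with $|v_k|_\infty\le1$ and $\sum_k|a_k|\le4\eta$.*

*Proof.* (i) Polarization gives $2|u^TQv|\le u^TAu+v^TAv$, and rescaling $u$ and $v$ gives the first claim. Taking $A=D$ gives the second, and also $Q_{jk}^2\le D_{jj}D_{kk}$, which gives the third. For the last, use the diagonally dominant choice $D_{jj}=\sum_k|Q_{jk}|$.

(ii) We use the factorization form of Grothendieck's theorem, whose real constant is less than 2 (Pisier, 2012, Section 2). It states that if $|u^TQv|\le L$ whenever $|u|_\infty,|v|_\infty\le1$, then there are probability vectors $\pi,\pi'$ with
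$$|u^TQv|\le2L\Big(\sum_j\pi_ju_j^2\Big)^{1/2}\Big(\sum_j\pi_j'v_j^2\Big)^{1/2}\quad\text{for all }u,v.$$
Put $m(Q)=\max_{|v|_\infty\le1}|Q(v)|$. By polarization we may take $L=2m(Q)$. The choice $D=2m(Q)\operatorname{diag}(\pi+\pi')$ then shows that $\|Q\|_\diamond\le4m(Q)$.

Now $m$ is the support function of the compact convex hull $\mathcal K$ of $\{\pm vv^T:|v|_\infty\le1\}$. Since $\operatorname{tr}(QS)\le4\eta\,m(Q)$ for all $Q$, separation gives $S\in4\eta\mathcal K$. ∎

The next lemma turns a tilted law into a member of the model.

**Lemma 3.** *Assume (C1) and let $0<\epsilon<1$. Let $h=h(X,U)$ satisfy $|h|\le1$, $E(h\mid X)=0$ and $E(hU\mid X)=\mu(X)$, where $\mu(x)=x^T\beta^\dagger(\cdot)$. Suppose there are measures $\nu_x$ on $[-1,1]^r$, measurable in $x$, a function $\sigma_1$ and a matrix $\Sigma_1$ such that*
$$E\{(1+h)UU^T\mid X=x\}+\int vv^Td\nu_x(v)=\sigma_1^2(x)\Sigma_1,\tag{S.1}$$
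$$\nu_x([-1,1]^r)+|\mu(x)|_\infty^2\le\omega:=K^2\epsilon^{1-2/a}/16.\tag{S.2}$$
*Then some $P_1\in\mathcal P_a$ has coefficient function $\beta+\beta^\dagger$ and is within total variation distance $\epsilon$ of $(1+h)P_0$.*

*Proof.* If $\mu(x)\ne0$, add to $\nu_x$ an atom of mass $|\mu(x)|_\infty^2$ at $\mu(x)/|\mu(x)|_\infty$. Add an atom at zero to bring the total mass to $\omega$, and call the result $\nu_x'$.

Keep the law of $X$, and put $Y=X^T(\beta+\beta^\dagger)+U'$. Given $X=x$, draw $U'$ as follows.

- With probability $1-\epsilon$, let $U'=U-\mu(x)$, with $U$ drawn from the tilted conditional law.
- With probability $\epsilon$, let $U'=\pm\{(1-\epsilon)\omega/\epsilon\}^{1/2}v$, with $v\sim\nu_x'/\omega$ and an independent fair sign.

In the first case $(X,Y)$ has law $(1+h)P_0$, which gives the total variation bound. Both components are centered. The terms $\mp(1-\epsilon)\mu\mu^T$ in their second moments cancel, so (S.1) gives
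$$E(U'U'^T\mid X=x)=(1-\epsilon)\sigma_1^2(x)\Sigma_1.$$
Finally, the conditional $L^a$ norm of $|U'|_\infty$ is at most $K/2+\sqrt\omega+\epsilon^{1/a}\sqrt{\omega/\epsilon}\le K$. ∎

The last lemma is an elementary relative of the empirical Bernstein inequality (Maurer and Pontil, 2009).

**Lemma 4.** *Let $\zeta_1,\dots,\zeta_N$ be i.i.d. and centered, with $L^q$ norm at most $L$, where $2\le q\le\infty$. For $0<\eta<1/3$, with probability at least $1-3\eta$,*
$$|\bar\zeta|\le\Big(\frac2{\eta N^2}\sum_i\zeta_i^2\Big)^{1/2}+2\eta^{-3/2}LN^{-1+1/q}.$$

*Proof.* Put $\tau=L(N/\eta)^{1/q}$, $\zeta_i'=\zeta_i1(|\zeta_i|\le\tau)$ and $v=E\zeta_1'^2$. With probability at least $1-\eta$, no variable is truncated. Also $|E\zeta_1'|\le\eta\tau/N$. By Chebyshev's inequality, each of
$$|\bar\zeta'-E\zeta_1'|\le\sqrt{v/(N\eta)},\qquad v\le N^{-1}\sum_i\zeta_i'^2+\tau\sqrt{v/(N\eta)}$$
holds with probability at least $1-\eta$. The second implies $v\le2N^{-1}\sum_i\zeta_i^2+\tau^2/(N\eta)$. Substitute this into the first. ∎

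### S.2 Proof of Theorem 1

Let $\phi=c^T\Omega^{-1}XU_0/\sigma^2(X)$. It is bounded and conditionally centered, with $E\phi^2=V$. Fix $t\in\mathbb R$, and put $h=t\phi/\sqrt n$ and $\bar h=\operatorname{ess\,sup}|h|=O(n^{-1/2})$. By (1.2),
$$E\{hU(s)\mid X\}=tn^{-1/2}X^T\Omega^{-1}c\;\Sigma(s_0,s).$$
This is linear in $X$, and the corresponding change in $\vartheta$ is $tV/\sqrt n$.

Let $\nu_x$ be the image under $u\mapsto u/K$ of the measure $K^2\{\bar h-h(x,u)\}P_0(du\mid x)$. Its mass is $K^2\bar h$, and the left side of (S.1) equals $(1+\bar h)\sigma^2(x)\Sigma$. Condition (S.2) holds with some $\epsilon=O(n^{-a/(2a-4)})$, which is $o(1/n)$ because $a<4$.

For large $n$, Lemma 3 therefore gives $P_{n,t}\in\mathcal P_a$ with $\vartheta(P_{n,t})=\vartheta(P_0)+tV/\sqrt n$. This law is within Hellinger distance $O(n^{-1/2})$ of $P_0$. Its $n$-fold product is within total variation $n\epsilon=o(1)$ of that of $(1+h)P_0$. The log-likelihood ratio of the latter product against $P_0^n$ is
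$$tn^{-1/2}\sum_i\phi_i-t^2V/2+o_P(1).$$
A Hellinger-regular estimator is thus regular in a locally asymptotically normal family with information $V$, for a parameter with derivative $V$. By the Hájek–Le Cam convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2), its limit law has a centered normal factor of variance $V^2/V=V$.

For the last claim, let $P_n\in\mathcal P_a$ approach $P_0$ in Hellinger distance, with coefficient functions $\beta_n$. The errors are bounded in $L^a$ and $Y_0$ is tight, so $X^T\beta_n(s_0)$ is tight. The conditions on $X$ then force $\beta_n(s_0)$ to be bounded, and so $Y_0$ is bounded in $L^a$. By uniform integrability, $\beta_n(s_0)\to\beta(s_0)$, and both $E_{P_n}\{XX^T/\sigma^2(X)\}$ and $\operatorname{var}_{P_n}\{XU_0/\sigma^2(X)\}$ tend to $\Omega$. Lyapunov's theorem gives the limit $N(0,V)$. ∎

### S.3 Proof of Lemma 1

Condition on $I_1\cup I_2$. Write $Q=\hat Q$ and $\gamma_0=(\beta(s_0)^T,\kappa)^T$.

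*Part 1.* All $O_P$ terms in this part are uniform over $a$, $\mathcal P_a$, the grid and $(Q,\hat\sigma)$. Write $R(u)=u^T\Pi u$, where $\Pi$ is diagonal with trace at most 2, and put $H=Q-\kappa\Pi$. By Lemma 2(i),
$$|u^THv|\le2\|Q\|_\diamond R(u)^{1/2}R(v)^{1/2}.\tag{S.3}$$

By Chebyshev's inequality, $N^{-1}\sum_{I_3}X_iX_i^T\succeq(2K)^{-1}I$ with probability at least $1-C/N$. Given such a design, $E\|\tilde\beta(s_j)-\beta(s_j)\|^2\le C/N$ for each $j$. Hence
$$\chi^2:=\sum_j\Pi_{jj}\|\tilde\beta(s_j)-\beta(s_j)\|^2=O_P(n^{-1}).$$
For $i\in I_4$, the curve $d_i=U_i-\tilde U_i=X_i^T(\tilde\beta-\beta)$ satisfies $R(d_i)\le K^2\chi^2$. Moreover
$$e_i(\gamma_0)=e_i^\circ+\{2U_i^THd_i-H(d_i)\}/\hat\sigma_i,\qquad e_i^\circ=U_{i0}-H(U_i)/\hat\sigma_i.$$

Given $I_3$ as well, the vectors $\mathfrak M_iU_i^THd_i/\hat\sigma_i$ are i.i.d. and centered. By (S.3), $U_i^THd_i$ has second moment at most $C\|Q\|_\diamond^2\chi^2$, and $|H(d_i)|\le C\|Q\|_\diamond\chi^2$. The instruments are bounded. Writing $s^\circ$ for the root mean square of the $e_i^\circ$, we get
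$$\bar g(\gamma_0)=N^{-1}\sum_{I_4}\mathfrak M_ie_i^\circ+O_P(\|Q\|_\diamond/n),\qquad \hat s(\gamma_0)=s^\circ+O_P(\|Q\|_\diamond/\sqrt n).\tag{S.4}$$

By (2.1), each coordinate of $\mathfrak M_ie_i^\circ$ is centered. Its $L^{a/2}$ norm is at most $C(1+\|Q\|_\diamond)$. Apply Lemma 4 with $q=a/2$. Since $n^{-1+2/a}=\sqrt{\lambda/n}\ge1/n$,
$$\|\bar g(\gamma_0)\|=O_P(1)\,n^{-1/2}\{\hat s(\gamma_0)+\sqrt\lambda\,(1+\|Q\|_\diamond)\}.\tag{S.5}$$
For suitable $C_0$ and $n_0$, the vector $\gamma_0$ therefore satisfies (3.1) with probability at least $1-\alpha$.

*Part 2.* For every $Q$ we have the identity
$$U_0-\frac{Q(U)}{\hat\sigma}=\frac{\sigma^2}{\hat\sigma}\{Z_0-Q(Z)\}+\frac\sigma{\hat\sigma}(\hat\sigma-\sigma)Z_0.\tag{S.6}$$
Since $EZ_0=0$ and $ER(Z)\ge1$, we also have $|\kappa|\le|EQ(Z)|\le F(Q)$. Put $T=F(Q)+\|\hat\sigma-\sigma\|_2$. Then $\|e_i^\circ\|_2\le CT$, and (4.1) gives $\sqrt\lambda(1+\|Q\|_\diamond)\le CT$. By (S.4) and (S.5), $\hat s(\gamma_0)=O_P(T)$ and $\bar g(\gamma_0)=O_P(T/\sqrt n)$.

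Next, $e_i(\gamma)=e_i(\gamma_0)-W_i^T(\gamma-\gamma_0)$, where $W_i=(X_i^T,-R(\tilde U_i)/\hat\sigma_i)^T$. Under (C1), $\max_i|R(\tilde U_i)-R(U_i)|=O_P(n^{-1/2})$. Hence
$$N^{-1}\sum_{I_4}\mathfrak M_iW_i^T=J+O_P(n^{-1/2}+\|\hat\sigma-\sigma\|_2),$$
$$J=E\{\sigma^{-2}(X^T,\sigma)^T(X^T,\sigma)\}\operatorname{diag}\{I_p,-ER(Z)\}.$$
By (C3), $\|J^{-1}\|\le C$. So, with probability tending to one, $\bar g(\hat\gamma)=0$, and every $\gamma$ satisfying (3.1) obeys
$$\|\gamma-\gamma_0\|\le C\{\|\bar g(\gamma)\|+\|\bar g(\gamma_0)\|\}\le O_P(T/\sqrt n)+O_P(n^{-1/2})\|\gamma-\gamma_0\|.$$
The $O_P$ terms do not depend on $\gamma$, so the last term can be absorbed on the left. If $\hat\sigma=\sigma$, all these bounds depend only on $(K,p,\alpha)$. ∎

### S.4 Proof of Theorem 2

Let $Q^*$ minimize $F$. The upper bound is Lemma 1 with $\hat Q=Q^*$ and $\hat\sigma=\sigma$. The lower bound takes three steps.

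*The perturbation.* Put $\varepsilon=Z_0-Q^*(Z)$. Comparing $F^2$ at $Q^*$ with its values at $Q^*+tQ$ and $(1+t)Q^*$, as $t\to0$ from either side, gives
$$|E\{\varepsilon Q(Z)\}|\le\lambda\|Q^*\|_\diamond\|Q\|_\diamond,\qquad E\{\varepsilon Q^*(Z)\}=\lambda\|Q^*\|_\diamond^2.$$
The second relation implies $E(\varepsilon Z_0)=\Delta^2$. Let $\phi=\varepsilon/\Delta$ and $S=E(\phi ZZ^T)$. From $\sqrt\lambda\|Q^*\|_\diamond\le\Delta$ and (4.1),
$$E\phi^2\le1,\quad E(\phi Z_0)=\Delta,\quad|\phi|\le C/\sqrt\lambda\le C\sqrt n,\quad|\operatorname{tr}(QS)|\le\sqrt\lambda\|Q\|_\diamond.$$
By Lemma 2(ii), $S=\sum_ka_kv_kv_k^T$ with $|v_k|_\infty\le1$ and $\sum_k|a_k|\le4\sqrt\lambda$.

Let $t=t_0/\sqrt n$, where $t_0\in(0,1)$ is small and depends only on $K$ and $p$. Define
$$w(x)=c^Tx/\sigma(x),\qquad h=t\,w(X)(\phi-E\phi),\qquad \varrho(x)=1-t\,w(x)E\phi.$$
Then $|w|\le K^2$. For small $t_0$ we have $|h|\le1$ and $1/2\le\varrho\le3/2$. By (C2), $E(h\mid X)=0$ and
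$$E(hU\mid X)=t\,(c^TX)E(\phi Z),\qquad E\{(1+h)UU^T\mid X\}=\sigma^2(\varrho\Sigma+twS).$$
The change in the mean is linear in $X$ and moves $\vartheta$ by $t\Delta$.

*Restoring proportionality.* Let $\nu_x$ put mass
$$t\sigma^2(x)\{2K^2\varrho(x)|a_k|-w(x)a_k\}\ge0$$
at $v_k$. Then (S.1) holds with
$$\sigma_1^2=\varrho\sigma^2,\qquad\Sigma_1=\Sigma+2tK^2\sum_k|a_k|v_kv_k^T.$$
The left side of (S.2) is at most $Ct\sqrt\lambda+Ct^2\le Ct_0n^{-1+2/a}$. So (S.2) holds with $\epsilon=1/(10n)$ once $t_0$ is small. Lemma 3 gives $P_1\in\mathcal P_a$ with $\vartheta(P_1)-\vartheta(P_0)=t_0\Delta/\sqrt n$.

*The two-point bound.* Since $Eh^2\le K^4t_0^2/n$, for small $t_0$ we have
$$\operatorname{TV}(P_0^n,P_1^n)\le n\epsilon+\tfrac12\{(1+Eh^2)^n-1\}^{1/2}<1/4.$$
Suppose an honest interval has length at most $\ell$ with $P_0$-probability at least $1-\alpha$. With $P_0$-probability greater than $1-3\alpha-1/4\ge0$, it has length at most $\ell$ and contains both $\vartheta(P_0)$ and $\vartheta(P_1)$. Hence $\ell\ge t_0\Delta/\sqrt n$. ∎

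### S.5 Proof of Theorem 3

All matrices $Q$ here are supported on $G\times G$. Define $F_N$ like $F$, with the expectation replaced by the average over $I_2$.

By (C4) and Lemma 2(i), replacing $\breve U_i$ by $U_i$ changes each residual in $\hat F$ by at most $O_P(n^{-1/2})(1+\|Q\|_\diamond)$, uniformly in $i$ and $Q$. In (S.6), the factor $\sigma^2/\hat\sigma$ lies in $[K^{-3},K^3]$. The last term of (S.6) has root mean square $O_P(\rho_n)$ on $I_2$, because $\hat\sigma$ depends only on $I_1$. Since $n^{-1/2}\le\sqrt\lambda$, we obtain, uniformly in $Q$,
$$\hat F\le O_P(1)(F_N+\rho_n+\sqrt\lambda),\qquad F_N\le O_P(1)(\hat F+\rho_n+\sqrt\lambda).\tag{S.7}$$
Let $Q_G$ attain $\Delta_G$. Markov's inequality gives $F_N(Q_G)=O_P(\Delta_G)$. As $\hat F(\hat Q)\le\hat F(Q_G)$, (S.7) and (4.1) yield $F_N(\hat Q)=O_P(\Delta_G+\rho_n)$.

To pass from $F_N$ to $F$, we use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For i.i.d. $d\times d$ matrices with $0\preceq A_i\preceq LI$ and $EA_i=I$, it gives $N^{-1}\sum_iA_i\succeq I/2$ with probability at least $1-de^{-N/(8L)}$. Apply it to
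$$A_i=B^{-1/2}(\varphi_i\varphi_i^T+\lambda I)B^{-1/2},\qquad B=E\varphi\varphi^T+\lambda I,$$
with $L=L_n+1$ and $d=|G|^2+1$. By (C5), with probability tending to one,
$$B\preceq2\Big(N^{-1}\sum_{I_2}\varphi_i\varphi_i^T+\lambda I\Big).$$
Evaluate both sides at the vector $(1,-\operatorname{vec}Q)$ and use $\|Q\|_F\le\|Q\|_\diamond$. This gives $F(Q)^2\le2F_N(Q)^2+\lambda$ for all $Q$. Thus $F(\hat Q)=O_P(\Delta_G+\rho_n)$, and Lemma 1 completes the proof. ∎

### S.6 Proof of Theorem 4

Constants may now depend on $b$ and $M$. By Theorem 2, (5.2) follows from
$$\Delta^2\asymp\Delta_G^2\asymp r^{-1}+\lambda^{1/(4b-1)}.\tag{S.8}$$
We use two standard properties of Bernoulli polynomials. First, $|\hat f(k)|\asymp|k|^{-b}$ for $k\ne0$. Second, the $b$-th distributional derivative of $f$ is $c_f(1-\sum_{k\in\mathbb Z}\mathrm{Dirac}_k)$ for a constant $c_f\ne0$. Since $Z$ is stationary on the circle, we may take $s_0=0$ when proving (S.8).

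*Lower bound on $\Delta$.* Put $f_j(u)=f(s_j-u)$. Given $Q$, define
$$q(u,v)=\sum_{j,k}Q_{jk}f_j(u)f_k(v),\qquad\psi(u)=f_0(u)-q(u,u).$$
Then
$$Z_0-Q(Z)=\sum_l\psi(T_l)-\sum_{l\ne l'}q(T_l,T_{l'}).$$
The kernel $q$ is symmetric and integrates to zero in each argument. So the two sums are orthogonal, and
$$E\{Z_0-Q(Z)\}^2\ge M\int\psi^2+2M(M-1)\iint q^2.\tag{S.9}$$

Regard $q$ as a self-adjoint operator on $L^2[0,1]$ of rank at most $r$. By (S.9) and $M\ge2$, its Hilbert–Schmidt norm is at most $F(Q)$. Diagonalizing $q$ on the span of the $f_j$ shows that its trace norm satisfies $\|q\|_*\ge\int|q(u,u)|\,du$. Hence
$$\int|f|\le F(Q)+\|q\|_*.\tag{S.10}$$
The rank bound gives $\|q\|_*\le\sqrt r\,F(Q)$, so $\Delta^2\ge1/(Cr)$.

For the other term, let $\mathsf P$ be the orthogonal projection that removes the frequencies $1\le|k|\le m$. The operator $q-\mathsf Pq\mathsf P$ has rank at most $4m$, and its Hilbert–Schmidt norm is at most that of $q$. Its trace norm is therefore at most $2\sqrt m\,F(Q)$.

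Let $D$ attain $\|Q\|_\diamond$ and put $A=\sum_jD_{jj}\,\mathsf Pf_j\otimes\mathsf Pf_j$. Then $-A\preceq\mathsf Pq\mathsf P\preceq A$. Evaluating this in an eigenbasis of $\mathsf Pq\mathsf P$ gives
$$\|\mathsf Pq\mathsf P\|_*\le\operatorname{tr}A=\|Q\|_\diamond\sum_{|k|>m}|\hat f(k)|^2\le Cm^{1-2b}\lambda^{-1/2}F(Q).$$
Choose $m=\lceil\lambda^{-1/(4b-1)}\rceil$. Then $\|q\|_*\le C\sqrt m\,F(Q)$, and (S.10) gives $\Delta^2\ge\lambda^{1/(4b-1)}/C$.

*Upper bound on $\Delta_G$.* Let $\delta$ be a positive integer multiple of $\delta_0$, and let $\mathcal J=\{j\ge0:(j+b+1)\delta\le1\}$. Let $\Lambda$ be the $b$-fold convolution of $1_{[0,1)}$. This B-spline is nonnegative, vanishes outside $[0,b)$, and its integer translates sum to one.

For $j\in\mathcal J$, the $b$-th forward difference of $Z$ at $j\delta$, with step $\delta$, involves only points of $G$. Almost surely it equals $\delta^{b-1}\int Z^{(b)}(u)\Lambda(u/\delta-j)\,du$. Dividing by $-c_f\delta^{b-1}$ gives the linear statistic
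$$y_j=\zeta_j-M\delta,\qquad\zeta_j=\sum_l\Lambda(T_l/\delta-j).$$
Define a quadratic form by
$$Q(Z)=\sum_{j,k\in\mathcal J,\ |j-k|<b}f(-j\delta)\,y_jy_k.$$
There are $O(1/\delta)$ terms, and each $y_j$ has $b+1$ coefficients of size $O(\delta^{1-b})$. By Lemma 2(i), $\|Q\|_\diamond\le C\delta^{1-2b}$. Since $\sum_j\zeta_j\le M$,
$$Q(Z)=\sum_{j,k\in\mathcal J,\ |j-k|<b}f(-j\delta)\,\zeta_j\zeta_k+O(\delta),\qquad|Q(Z)|\le C.$$

With probability at least $1-C\delta$, the points $0,T_1,\dots,T_M,1$ are more than $2b\delta$ apart. On this event, each knot contributes to at most $b$ consecutive indices, all in $\mathcal J$. Indices belonging to different knots differ by more than $b$. Summing over $k$ first therefore gives
$$Q(Z)=\sum_l\sum_jf(-j\delta)\Lambda(T_l/\delta-j)+O(\delta)=\sum_lf(-T_l)+O(\delta)=Z_0+O(\delta).$$
The middle equality holds because $u\mapsto f(-u)$ is a polynomial on $(0,1)$. Consequently
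$$F(Q)^2\le C(\delta+\lambda\delta^{2-4b}).$$
Take $\delta$ to be the least multiple of $\delta_0$ that is at least $\lambda^{1/(4b-1)}$. Then $\lambda\delta^{2-4b}\le\delta$. Also $\delta_0\le r^{-1}+n^{-1/3}$ and $n^{-1/3}\le\lambda^{1/(4b-1)}$, so $\delta\le r^{-1}+2\lambda^{1/(4b-1)}$. Since $\Delta\le\Delta_G$, this proves (S.8).

*The data-driven procedure.* We check (C5) and (C4). The set $G$ cuts the circle into arcs of length at least $\delta_0\ge n^{-1/3}$. Any linear combination $v^T\varphi$ has the form $\sum_l\psi(T_l)-\sum_{l\ne l'}q(T_l,T_{l'})$, and its second moment obeys the lower bound in (S.9). Here $\psi$ and $q$ are polynomials of degree at most $2b$ on each arc and each product of arcs, respectively. Equivalence of norms on such polynomials gives, almost surely and for all $v$,
$$(v^T\varphi)^2\le C\delta_0^{-2}E(v^T\varphi)^2.$$
Thus (C5) holds with $L_n=Cn^{2/3}$ and $|G|\le n^{1/3}$.

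The translates of $f$ have uniformly bounded variation, so they form a Donsker class. Hence $XU(\cdot)$ is Donsker, and Remark 1 gives (C4) with $\rho_n=n^{-1/(p+2)}$. If $p\le8b-4$, then $\rho_n^2\le n^{-1/(4b-1)}\le\lambda^{1/(4b-1)}$. Theorem 3 and (S.8) complete the proof. ∎

## References

Anderson, T. W. (1962). Least squares and best unbiased estimates. *Ann. Math. Statist.* 33, 266–272.

Anderson, T. W. and Rubin, H. (1949). Estimation of the parameters of a single equation in a complete system of stochastic equations. *Ann. Math. Statist.* 20, 46–63.

Arellano, M. (1989). On the efficient estimation of simultaneous equations with covariance restrictions. *J. Econometrics* 42, 247–265.

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica* 86, 655–683.

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

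Cai, T. T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* 39, 2330–2355.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19, 633–667.

Guha Niyogi, P., Zhong, P.-S. and Zhou, X. J. (2022). Functional varying-coefficient model under heteroskedasticity with application to DTI data. arXiv:2207.08373.

Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.

Im, K. S. and Schmidt, P. (2008). More efficient estimation under non-normality when higher moments do not depend on the regressors, using residual augmented least squares. *J. Econometrics* 144, 219–233.

Kil, S., Martsynyuk, Y. V. and Wang, L. (2026). Second-order least squares method for statistical inference in linear models with asymmetric errors. arXiv:2611.01017.

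Kim, M. and Ma, Y. (2012). The efficiency of the second-order nonlinear least squares estimator and its extension. *Ann. Inst. Statist. Math.* 64, 751–764.

Lei, L. and Wooldridge, J. (2022). What estimators are unbiased for linear models? arXiv:2212.14185.

Low, M. G. (1997). On nonparametric confidence intervals. *Ann. Statist.* 25, 2547–2554.

Maurer, A. and Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proc. 22nd Conference on Learning Theory*.

Oates, C. J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79, 695–718.

Pisier, G. (2012). Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.* 49, 237–323.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Portier, F. and Segers, J. (2019). Monte Carlo integration with a growing number of control variates. *J. Appl. Probab.* 56, 1168–1186.

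Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L. and Leblanc, A. (2008). Second-order nonlinear least squares estimation. *Ann. Inst. Statist. Math.* 60, 883–900.

Zhu, H., Li, R. and Kong, L. (2012). Multivariate varying coefficient model for functional responses. *Ann. Statist.* 40, 2634–2666.
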